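# VALIDATING RANKINGS WITH SECOND MOMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Leaderboards built from pairwise preferences estimate an ordering that nobody observes. Anonymous (2026) shows that no finite sample of comparisons can validate this ordering, even when contexts are visible and mean utilities are separated by a fixed margin. We give a simpler proof of this no-free-lunch theorem, with the same hypotheses, margin constant, and error probability 1/2. The original argument uses two random families of utilities, a law of large numbers, a collision bound, and a polynomial identity argument. Ours uses one deterministic sequence of utilities and the variance of an average of uncorrelated variables. The same variance bound proves the companion theorem that Lipschitz aggregations of finitely many bounded tests can be validated.

## 1 INTRODUCTION

Platforms such as Arena (Chiang et al., 2024) turn pairwise votes into rankings of language models. To describe what fresh votes can confirm about a ranking, Anonymous (2026) calls an error metric *statistically justifiable* if a sample of fixed size separates small error from large error in every admissible population.

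That paper's main negative result, its Proposition 2, says that ranking error fails this requirement even in the absence of near ties. Its main positive result, its Theorem 1, says that Lipschitz functions of finitely many bounded tests satisfy it. The difficulty lies in the negative result.

The original proof builds two random families of populations with opposite rankings. Both imitate a third population with constant win probability near 1/2. This third population can be a near tie, where the validator has no obligation. Taking limits therefore shows only that the validator accepts it with probability exactly 1/2. To reach a contradiction, the proof repeats the construction over an interval of win probabilities and extrapolates a polynomial. This suggests a question:

*Can the imitated population itself satisfy the margin condition?*

It can, and a much shorter argument follows. We make two contributions.

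1. We reprove the no-free-lunch theorem at full strength. We exhibit one population in which the reported ranking is right and a sequence in which it is wrong, all with exactly the original margin. Their likelihood ratios are uncorrelated, which is enough to finish. The populations do not depend on the sample size, so the proof also covers validators that decide when to stop sampling.
2. We derive the finite-test theorem from the same variance bound. This is a textbook Chebyshev argument, for which we claim no novelty. It shows that one elementary fact suffices for both results.

Section A discusses earlier work and the ideas we borrow from it.

## 2 PROBLEM SETUP

We use the model of Anonymous (2026). There is a finite set of models $\mathcal M$ and a distribution $\mathcal D$ on a context space $\mathcal X$.

**Utility-based setting.** A utility is a measurable map $u:\mathcal X\times\mathcal M\to[0,1]$. Its target ranking $\sigma^\star$ sorts the models $m$ by decreasing $\mathbb E_{x\sim\mathcal D}[u(x,m)]$. For fixed $\beta>0$, the Bradley–Terry probability that $a$ beats $b$ at $x$ is

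$$p_{ab}(x)=\psi\big(u(x,a)-u(x,b)\big),\qquad \psi(s):=\frac1{1+e^{-\beta s}}.$$

**Pairwise comparison data generation.** A comparison $z$ records a context $x\sim\mathcal D$, an independent ordered pair of distinct models from a fixed distribution $\Pi$, and a winner drawn with the win probabilities at $x$. We write $\mathcal P$ for its law, or $\mathcal P_u$ when the win probabilities come from $u$.

### 2.1 Error Metric and Statistical Justifiability

A possibly randomized validator $\mathcal V$ sees information $o$ about a ranking procedure and an independent sample $T=(z_1,\dots,z_n)\sim\mathcal P^n$. It outputs 1 (accept) or 0 (reject). By independence, we may treat $o$ as fixed.

**Definition 1** (Statistical justifiability; Anonymous, 2026). *An error metric $f(o,\mathcal P)$ is statistically justifiable over a class of comparison laws if, for all $\varepsilon,\gamma>0$ and $\delta\in(0,1)$, some validator and some finite $N$ have the following property. For every $o$, every $\mathcal P$ in the class, and every $n\ge N$, with probability at least $1-\delta$ the validator accepts if $f(o,\mathcal P)\le\varepsilon$ and rejects if $f(o,\mathcal P)\ge\varepsilon+\gamma$.*

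The *ranking error* of a reported ranking $o=\widehat\sigma$ is the fraction of pairs on which it disagrees with $\sigma^\star$. For two models it is 0 or 1, and the probability of a wrong verdict is

$$\mathrm{ValErr}_{u,n}(\mathcal V,\widehat\sigma):=\mathbb P_{T\sim\mathcal P_u^n,\,\mathcal V}\big(\mathcal V(T,\widehat\sigma)\ne\mathbb 1\{\widehat\sigma=\sigma^\star\}\big).$$

## 3 RANKING ERROR AND TEST-BASED METRICS

If $Z_1,\dots,Z_m$ are pairwise uncorrelated, have common mean $\mu$, and satisfy $|Z_k|\le B$, then expanding the square gives

$$\mathbb E\bigg[\Big(\frac1m\sum_{k=1}^m Z_k-\mu\Big)^2\bigg]=\frac1{m^2}\sum_{k=1}^m\operatorname{Var}(Z_k)\le\frac{B^2}{m}.\tag{1}$$

We apply (1) across populations for the negative result, and across observations for the positive one.

### 3.1 Failure of Ranking Error

The following is Proposition 2 of Anonymous (2026). The constant $\kappa$ equals the margin chosen in its original proof.

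**Theorem 1** (No free lunch). *Let $\mathcal M=\{a,b\}$, let $\mathcal D$ be nonatomic, and put*

$$\theta:=e^{\beta/2},\qquad \kappa:=\frac{(\theta-1)^2}{8(\theta^2+\theta+1)}>0.$$

*Given any $n\ge1$, any possibly randomized validator $\mathcal V$, and any ranking $\widehat\sigma$, some utility $u$ satisfies*

$$\big|\mathbb E_{x\sim\mathcal D}[u(x,a)-u(x,b)]\big|=\kappa\qquad\text{and}\qquad\mathrm{ValErr}_{u,n}(\mathcal V,\widehat\sigma)\ge\tfrac12.$$

*In particular, ranking error is not statistically justifiable over populations with margin at least $\kappa$.*

The proof starts from a population with mean utility gap $\kappa$, whose gap equals $-1/2$ on half of the contexts. On that half, we replace $-1/2$ by a mixture of $-1$ and $1/2$ with the same average win probability. Because $\psi$ is nonlinear, the mean gap changes, and it falls to $-\kappa$.

A nonatomic space allows infinitely many independent ways to lay out this mixture. Their likelihood ratios against the starting population are uncorrelated, so by (1) their average tends to 1. A validator that accepts the starting population with probability above 1/2 must therefore do the same for one of the reversed populations. Section B.1 gives the full proof.

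**Comparison with the original proof.** The table lists what replaces each step of Section B.2 of Anonymous (2026).

| Task | Original proof | This proof |
|---|---|---|
| Choose utilities | Two random families, for every win probability in an interval | One deterministic sequence |
| Secure the margin | Continuity and a law of large numbers | Exact by construction |
| Handle visible contexts | Collision bound and conditioning on distinct cells | One covariance calculation and (1) |
| Attain error 1/2 | Limits from both sides, then polynomial extrapolation | Compare one probability with 1/2 |

**Adaptive sample sizes.** A *sequential* validator reads i.i.d. comparisons one at a time and chooses when to stop and give its verdict. We count failure to stop as an error. Since the same utilities work for every $n$, this freedom does not help.

**Corollary 1.** *In the setting of Theorem 1, for every reported ranking, every sequential validator errs with probability at least $1/2$ under some utility with margin $\kappa$.*

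### 3.2 Test-based Metrics

The following is Theorem 1 of Anonymous (2026), with a sample bound added. It holds for arbitrary comparison laws.

**Theorem 2** (Finite-test metrics). *Let $\phi_1(o,\cdot),\dots,\phi_l(o,\cdot)$ be measurable $[-1,1]$-valued functions that the validator can evaluate, and let $t_j:=\mathbb E_{z\sim\mathcal P}[\phi_j(o,z)]$. If $f(o,\mathcal P)=g(t_1,\dots,t_l)$ for a known function $g$ on $[-1,1]^l$ that is $c$-Lipschitz in the sup norm, then $f$ is statistically justifiable. Any positive sample size $n\ge4c^2l/(\gamma^2\delta)$ suffices.*

The validator evaluates $g$ at the empirical test values, and (1) bounds the mean squared error of this estimate. The details are in Section B.3.

Justifiability asks only for a finite sample bound, so no exponential tail inequality is needed. The original proof uses such inequalities and obtains logarithmic dependence on $l/\delta$. Our validator has that guarantee too, by the original method. Hoeffding's inequality (1963) says that an average of $n$ independent $[-1,1]$-valued variables deviates from its mean by at least $\eta$ with probability at most $2e^{-n\eta^2/2}$. For $c>0$, a union bound with $\eta=\gamma/(2c)$ shows that $n\ge8c^2\gamma^{-2}\log(2l/\delta)$ also suffices.

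## A RELATED WORK

The closest work is Anonymous (2026), which contains the only earlier proof of Theorem 1 that we know. Both theorems, the gap values $\pm1$ and $\pm1/2$, and the plug-in validator come from that paper. Our weight $\lambda$ below is twice its $\alpha(1/2)$. The mismatch between average win probability and average utility was studied earlier by Siththaranjan et al. (2024) and Gölz et al. (2025). Aiyer and Shao (2026) determine how many repeated comparisons per context overcome it, with a lower bound based on two moment-matched populations. Barber (2020) proves a related impossibility for distribution-free binary regression with nonatomic features.

Our testing argument uses classical ideas. Bounding the variance of an averaged likelihood ratio is the second-moment method of nonparametric testing; see Ingster and Suslina (2003). Janssen (2000) shows that a test has substantial power in only finitely many orthogonal directions. Building on Le Cam and Schwartz (1960), Ermakov (2013, Theorem 2.1 and Example 2.1) shows that a density cannot be uniformly distinguished from increasingly oscillatory perturbations of it, using setwise convergence of product measures. We invoke none of these results. Our contribution is the choice of populations: the imitated one has the full margin, and the others have exactly uncorrelated likelihood ratios at every sample size.

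## B OMITTED PROOFS

### B.1 Proof of Theorem 1

We use nonatomicity only through its standard consequence that every measurable set $S$ has a measurable subset of any prescribed probability in $[0,\mathcal D(S)]$ (Sierpiński, 1922). The original proof needs the same fact to form its cells.

*Proof.* Name the models so that $\widehat\sigma=(a\succ b)$.

**The utilities.** Put $\lambda:=(\theta^2+1)/(\theta^2+\theta+1)\in(0,1)$, so that $\kappa=(3\lambda-2)/8$. Let $r:=\psi(-1/2)=1/(1+\theta)<1/2$. Since $\psi(-1)=1/(1+\theta^2)$ and $\psi(1/2)=\theta/(1+\theta)$,

$$\lambda\,\psi(-1)+(1-\lambda)\,\psi(1/2)=\frac{1+\theta^2/(1+\theta)}{\theta^2+\theta+1}=r.\tag{2}$$

Choose a set $C$ with $\mathcal D(C)=1/2$. Choose subsets $E_1,E_2,\ldots$ of $C$ by letting $E_k$ take a $\lambda$-fraction of each piece into which $E_1,\dots,E_{k-1}$ cut $C$. Conditionally on $x\in C$, these events are independent and have probability $\lambda$. Define the gaps as follows.

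| | $x\notin C$ | $x\in E_k$ | $x\in C\setminus E_k$ | Mean under $\mathcal D$ |
|---|---|---|---|---|
| Probability | $1/2$ | $\lambda/2$ | $(1-\lambda)/2$ | |
| $\Delta_0(x)$ | $3\lambda/4$ | $-1/2$ | $-1/2$ | $(3\lambda-2)/8=\kappa$ |
| $\Delta_k(x)$, $k\ge1$ | $3\lambda/4$ | $-1$ | $1/2$ | $(2-3\lambda)/8=-\kappa$ |

For $k\ge0$, set $u_k(x,a):=(1+\Delta_k(x))/2$ and $u_k(x,b):=(1-\Delta_k(x))/2$. These utilities take values in $[0,1]$ and have margin $\kappa$. The ranking $\widehat\sigma$ is right under $u_0$ and wrong under every other $u_k$.

**Their likelihood ratios are uncorrelated.** Write $p_k(x):=\psi(\Delta_k(x))$, and let $\mathbb E_0$ denote expectation over data generated by $u_0$. The context and pair have the same law under every utility. Hence the density $\ell_k$ of $\mathcal P_{u_k}$ with respect to $\mathcal P_{u_0}$ equals $p_k/p_0$ when $a$ wins and $(1-p_k)/(1-p_0)$ when $b$ wins. For distinct $j,k\ge1$,

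$$\mathbb E_0[\ell_j\ell_k]=\mathbb E_{x\sim\mathcal D}\left[\frac{p_jp_k}{p_0}+\frac{(1-p_j)(1-p_k)}{1-p_0}\right]=1.$$

Indeed, outside $C$ we have $p_j=p_k=p_0$, so the bracket equals 1. Conditionally on $C$, we have $p_0=r$, while $p_j$ and $p_k$ are independent with mean $r$ by (2). The bracket then has mean $r+(1-r)=1$.

The likelihood ratio of the whole sample is $L_k(T):=\prod_{i=1}^n\ell_k(z_i)$. It satisfies $\mathbb E_0[L_k]=1$, and independence of the observations gives $\mathbb E_0[L_jL_k]=1$. Thus $L_1,L_2,\ldots$ are pairwise uncorrelated. Also $0\le L_k\le r^{-n}$, because $\ell_k=1$ outside $C$ and $\ell_k\le1/r$ on $C$.

**Some verdict is wrong.** Let $v(T)\in[0,1]$ be the probability that $\mathcal V$ accepts given $T$. Its acceptance probability under $u_k$ is $A_k:=\mathbb E_0[vL_k]$, where $L_0=1$. By Cauchy–Schwarz and (1), for every $m\ge1$,

$$\bigg|\frac1m\sum_{k=1}^mA_k-A_0\bigg|\le\mathbb E_0\bigg|\frac1m\sum_{k=1}^mL_k-1\bigg|\le\frac{r^{-n}}{\sqrt m}.$$

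Letting $m\to\infty$ gives

$$\sup_{k\ge1}A_k\ge A_0.\tag{3}$$

If $A_0\le1/2$, the validation error under $u_0$ is $1-A_0\ge1/2$. Otherwise (3) gives some $k\ge1$ with $A_k>1/2$, and $A_k$ is the validation error under $u_k$.

As $n$ and $\mathcal V$ were arbitrary, Definition 1 fails for $\varepsilon=\gamma=1/2$ and every $\delta<1/2$. □

### B.2 Proof of Corollary 1

*Proof.* Use the utilities of Section B.1. Under $u_k$, let $A_k$ be the probability that the validator ever accepts, and let $A_k^{(n)}$ be the probability that it accepts within $n$ comparisons. The latter is the acceptance probability of an $n$-sample validator, so (3) gives

$$\sup_{k\ge1}A_k\ge\sup_{k\ge1}A_k^{(n)}\ge A_0^{(n)}.$$

Letting $n\to\infty$ yields $\sup_{k\ge1}A_k\ge A_0$. Thus either $A_0\le1/2$ or some $k\ge1$ has $A_k>1/2$. In both cases one of the utilities has error at least $1/2$. □

### B.3 Proof of Theorem 2

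*Proof.* Put $\widehat t_j:=\frac1n\sum_{i=1}^n\phi_j(o,z_i)$, and accept if and only if $g(\widehat t)\le\varepsilon+\gamma/2$. The Lipschitz condition and (1) give

$$\mathbb E\big[(g(\widehat t)-g(t))^2\big]\le c^2\sum_{j=1}^l\mathbb E\big[(\widehat t_j-t_j)^2\big]\le\frac{c^2l}{n}.$$

By Markov's inequality, $|g(\widehat t)-f(o,\mathcal P)|<\gamma/2$ except with probability at most $4c^2l/(n\gamma^2)\le\delta$. Whenever this bound holds, $f(o,\mathcal P)\le\varepsilon$ forces acceptance and $f(o,\mathcal P)\ge\varepsilon+\gamma$ forces rejection. □
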